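\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{Sharp limits to the synchronization of weakly coupled phase oscillators by time-shifted common inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common noise that reaches coupled oscillators at different times can reinforce their locking when the arrival times match the locked phase pattern. The averaged theory of this resonance allows perfect synchrony. We determine the error that actually remains. We consider a fixed number of phase oscillators with smooth, instantaneous coupling through phase differences and a nondegenerate Jacobian. Coupling and noise intensity are of order $\varepsilon$, and the spread $\tau$ of the time shifts satisfies $1\lesssim\tau\ll1/\varepsilon$. For inputs of equal amplitude we prove that, at every tuning, the total lag-synchronization error is asymptotically at least $\varepsilon^2\langle Z^2\rangle\langle Z'^2\rangle\sum_{i<j}(\tau_i-\tau_j)^2$, where $Z$ is the phase sensitivity. This bound contains neither the topology nor the coupling strengths, and it is attained. For two oscillators at resonance we also find the anomalous power law that governs the error when locking is weak. Finally, suitably unequal input amplitudes reduce the error of a sufficiently stable resonant network to order $(\varepsilon\tau)^3$, and no bounded positive amplitude ratios give a smaller order.
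\end{abstract}

\maketitle

\section{Introduction}

Oscillators that share a fluctuating input tend to synchronize even when they do not interact~\cite{teramae,goldobin,nakao}. If they also interact, the input and the coupling may cooperate or compete. For simultaneous inputs this interplay has been analyzed with averaged Fokker-Planck equations~\cite{garcia,pimenova,dolmatova}. Unequal input amplitudes broaden the distribution of phase differences~\cite{garcia}, and intrinsic noise produces power-law tails whose exponent depends on the coupling~\cite{dolmatova}.

A signal from a distant source, however, seldom reaches all its targets at once. Bolhasani, Azizi, Valizadeh and Perc~\cite{source} studied two oscillators that receive one white noise with a relative shift shorter than a period. Without coupling, the shift only displaces the distribution of the phase difference. With coupling they found a resonance, at which the shift matches the phase lag of the noise-free locked state. At this resonance the drift and the noise of their averaged Langevin equation vanish at the same point, so that equation admits perfect synchrony.

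Averaging thus leaves open how good the resonance is, and whether stronger coupling or a better network can improve it without limit. Limits on coherence are known for linear networks with independent noises and with delayed~\cite{hunt} or local~\cite{bamieh} coupling. They do not settle the question, since here there is a single noise and the coupling is instantaneous and arbitrary in range. We know of no earlier bound on the residual error at this resonance.

Here we determine this error without averaging the noise, for any fixed number of phase oscillators with weak, smooth and nondegenerate coupling through phase differences. The shifts may span many periods, provided that they are short compared with the phase diffusion time. For equal input amplitudes we obtain a lower bound with a sharp constant that is the same for all such networks. For two oscillators at resonance we find the order of the error down to weak and even repulsive coupling. We then show that inputs attenuated at the right rate beat the bound by one power of the shift, and that this order is optimal.

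\section{Mathematical framework}

We consider the phase model of Ref.~\cite{source} with $N\ge2$ oscillators,
\begin{equation}
\dot\theta_i=1+\varepsilon F_i(\theta)+\sqrt{\varepsilon}\,(1+c_i)Z(\theta_i)\,\xi(t-\tau_i),
\label{model}
\end{equation}
where $\xi$ is a scalar white noise of unit intensity. The function $F$ contains the frequency mismatches and the coupling. It is smooth, $2\pi$-periodic in each phase, and unchanged when all phases are advanced equally. Directed, signed and many-body couplings are allowed. The phase sensitivity $Z$ is smooth and periodic, with a nonzero first harmonic. We put
\[
\alpha^2=\langle Z^2\rangle,\qquad \sigma^2=\langle Z'^2\rangle,
\]
where brackets denote the average over a cycle. To leading order, an isolated oscillator accumulates phase variance at the rate $\varepsilon\alpha^2$ and has Lyapunov exponent $-\varepsilon\sigma^2/2$~\cite{teramae}. The amplitudes $1+c_i$ lie in a fixed compact subset of $(0,\infty)$, with $c_1=0$. Reference~\cite{source} treats $c=0$.

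We take $\min_i\tau_i=0$ and set $\delta_i=\varepsilon\tau_i$ and $\delta=\max_i\delta_i$. All asymptotic statements refer to an arbitrary sequence of systems with
\begin{equation}
\delta\to0,\qquad \varepsilon=O(\delta).
\label{regime}
\end{equation}
This includes fixed shifts and shifts that grow as $o(1/\varepsilon)$. Along the sequence $N$ and $Z$ are fixed. The shifts, the amplitudes and $F$ may vary freely, as long as $F$ and each of its derivatives stay bounded.

From now on time is measured in units of $1/\varepsilon$. With $Z_i=(1+c_i)Z$ and a Wiener process $W$,
\begin{equation}
d\theta_i=[\varepsilon^{-1}+F_i(\theta)]\,dt+Z_i(\theta_i)\,dW(t-\delta_i).
\label{slow}
\end{equation}
Through the coupling, a late oscillator depends on noise that it has not yet received, so Eq.~\eqref{slow} needs an interpretation. We read it as the Stratonovich equation with the extra drift $-Z_iZ_i'/2$, which is the It\^o convention of Ref.~\cite{source} whenever there is no anticipation. The noise fields commute, so the solution is defined path by path and is continuous in $W$~\cite{doss}. The phases, together with the increments of $W$ on $[t-\delta,t]$, form a Feller process. It has a stationary state by the Krylov-Bogoliubov argument. Our results hold for every stationary state, and $\E$ denotes its expectation.

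As in Eq.~(3) of Ref.~\cite{source}, we compare phases after compensating for the input lag. The synchronization indices and the total error are
\begin{equation}
\gamma_{ij}=\Big|\E\, e^{\ii[\theta_i(t+\delta_i)-\theta_j(t+\delta_j)]}\Big|,\qquad
\Er=\sum_{i<j}(1-\gamma_{ij}^2).
\end{equation}
A constant phase offset does not count as an error.

Let $\Omega$ solve $\Omega=F_1(-(1+\varepsilon\Omega)\tau)$, where $\tau=(\tau_1,\dots,\tau_N)$. For small $\delta$ the solution is unique, by contraction. Put
\[
\nu=\varepsilon^{-1}+\Omega,\qquad G_i(y)=F_i\big((y_j-\nu\delta_j)_j\big)-\Omega .
\]
Then $G_1(0)=0$, and $G(0)=0$ exactly when the input pattern $\theta_i=\nu(t-\delta_i)$ is a locked state of the noise-free network. We write $G_{i,j}$ and $G_{i,jk}$ for derivatives at $0$. For phase differences $v=(v_2,\dots,v_N)$, with $v_1=0$, and for $i\ge2$, define
\begin{align}
\Gamma_i(v)&=G_i(v)-G_1(v)-G_i(0),\qquad A=-D\Gamma(0),\qquad d_i=\delta_i-\delta_1,\nonumber\\
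\mu_i&=G_i(0)+\frac{\alpha^2}{2}\sum_{j,k=1}^N(G_{i,jk}-G_{1,jk})\min(\delta_j,\delta_k),\qquad b=c+Ad .
\label{defs}
\end{align}
The vector $\mu$ is the detuning from resonance, including a noise-induced correction of order $\delta$. Let $\kappa$ be the smallest real part of an eigenvalue of $A$. We call the coupling \emph{nondegenerate} if $A^{-1}$ exists and stays bounded. Some such condition is needed, because identical uncoupled oscillators can copy each other exactly.

The Appendix shows that the lagged phase differences are governed, with controlled errors, by the generator
\begin{equation}
\LL=(\mu+\Gamma(v))\cdot\nabla+\frac12\sum_{i,j\ge2}a_{ij}(v)\partial_i\partial_j,\qquad
a_{ij}=\langle S_iS_j\rangle,\qquad S_i(x,v)=(1+b_i)Z(x+v_i)-Z(x),
\label{gen}
\end{equation}
where the average is over $x$. Ordinary averaging gives $c$ in place of $b$. Hence coupling converts time shifts into an effective amplitude mismatch $Ad$. A related rescaling of the noise amplitude is familiar from small-delay expansions of stochastic delay equations~\cite{guillouzic}.

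\section{Results}

We begin with inputs of equal amplitude.

\begin{theorem}\label{t1}
Let $c=0$ and let the coupling be nondegenerate. At every tuning,
\begin{equation}
\Er\ \ge\ (1-o(1))\,\varepsilon^2\alpha^2\sigma^2\sum_{i<j}(\tau_i-\tau_j)^2 .
\label{total}
\end{equation}
Suppose in addition that either \emph{(a)} $\Er=O(\delta^2)$, or \emph{(b)} $\mu=O(\delta)$ and $\liminf\kappa>-\sigma^2/2$. Then every pair satisfies
\begin{equation}
1-\gamma_{ij}^2\ \ge\ \varepsilon^2\alpha^2\sigma^2(\tau_i-\tau_j)^2-o(\delta^2).
\label{pair}
\end{equation}
\end{theorem}

Case (b) includes every linearly stable resonance. The leading term involves only the input lag and two properties of a single oscillator. For the type-I sensitivity $Z=\sqrt D(1-\cos\theta)$ of Ref.~\cite{source}, it equals $\frac34(\varepsilon D)^2(\tau_i-\tau_j)^2$.

For sufficiently stable networks the error can be computed. Let $n_{ij}$ be the vector with $n_{ij}\cdot v=v_i-v_j$.

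\begin{theorem}\label{t2}
Let $c=0$, $\mu=o(\delta)$ and $\liminf\kappa>\sigma^2/2$. Then
\begin{equation}
1-\gamma_{ij}^2=\alpha^2\int_0^\infty e^{\sigma^2t}\big(n_{ij}\cdot e^{-At}Ad\big)^2dt+o(\delta^2).
\label{exact}
\end{equation}
\end{theorem}

This formula explains why the network drops out of the bound. The matrix that restores the locked state also injects the disturbance, so the response $n_{ij}\cdot e^{-At}Ad$ has area $\delta_i-\delta_j$ for every stable $A$. A fast response must therefore be large. A slow response is amplified by the multiplicative noise through the factor $e^{\sigma^2t}$.

As an example, take
\begin{equation}
F_i(\theta)=\frac KN\sum_j\sin(\theta_j-\theta_i+\tau_j-\tau_i).
\label{example}
\end{equation}
Here $\Omega=0$, $\mu=0$ and $A=KI$. For fixed $K>\sigma^2/2$, Eq.~\eqref{exact} gives
\begin{equation}
1-\gamma_{ij}^2=\frac{\alpha^2K^2}{2K-\sigma^2}(\delta_i-\delta_j)^2+o(\delta^2).
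\label{K}
\end{equation}
At $K=\sigma^2$ this attains Eq.~\eqref{pair} for all pairs at once, for every $N$ and every pattern of shifts. The constant in Theorem~\ref{t1} is therefore sharp. The best locking rate is twice the rate of noise-induced contraction, and stronger coupling makes synchrony worse.

For $N=2$ the matrix $A$ is a number $K$, and Eq.~\eqref{K} holds for any coupling function covered by Theorem~\ref{t2}. Its divergence at $K=\sigma^2/2$ signals a change of exponent. We write $X\asymp Y$ when $X/Y$ is bounded above and below by positive constants.

\begin{theorem}\label{t3}
Let $N=2$, $c=0$ and $\mu=O(\delta)$. Let $K=A$ stay in a compact subset of $(-\sigma^2/2,\infty)\setminus\{0\}$, and put $p=1+2K/\sigma^2$. The stationary density of $\LL$ gives $1-\gamma_{12}^2$ with relative error $o(1)$, and
\begin{equation}
1-\gamma_{12}^2\asymp\delta^p\int_\delta^1y^{1-p}dy .
\end{equation}
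For fixed $K$ this is of order $\delta^p$ if $p<2$, $\delta^2\ln(1/\delta)$ if $p=2$, and $\delta^2$ if $p>2$.
\end{theorem}

The exponent $p$ is the tail exponent found for intrinsic noise in Ref.~\cite{dolmatova}. Here there is no intrinsic noise, and the time shift feeds the tail. Values $K<0$ describe a resonance at an unstable locked state.

Finally, the form of $b$ suggests cancelling the effective amplitude mismatch with a real one.

\begin{theorem}\label{t4}
Let the coupling be nondegenerate. There is a constant $C$ such that, for small $\delta$ and at any tuning and admissible amplitudes,
\begin{equation}
\Er\ge C^{-1}\big(|\mu|^2+|c+Ad|^2+\delta^3\big).
\end{equation}
If $\liminf\kappa>\sigma^2/2$, then $\Er\asymp|\mu|^2+|c+Ad|^2+\delta^3$.
\end{theorem}

In the network \eqref{example} with $K>\sigma^2/2$, the amplitudes $1+c_i=e^{-\varepsilon K(\tau_i-\tau_1)}$ give $c+Ad=O(\delta^2)$ and hence $\Er\asymp\delta^3$. An input that decays in transit at the locking rate thus synchronizes better than an unattenuated one, by a full power of $\delta$.

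\section{Summary}

We have determined how far the resonance of Ref.~\cite{source} can be improved for weakly and nondegenerately coupled phase oscillators. With equal input amplitudes the smallest total error is $\varepsilon^2\alpha^2\sigma^2\sum_{i<j}(\tau_i-\tau_j)^2$ to leading order. With adjustable amplitudes its order is $(\varepsilon\max_i\tau_i)^3$. These results concern the phase model \eqref{model} at fixed $N$ in the regime \eqref{regime}. They cover the pulse coupling used as an example in Ref.~\cite{source} only through its averaged coupling function. We make no claim about delayed coupling, or about corrections to the phase reduction itself.

\appendix*
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Appendix}

Constants $C$ do not depend on $\delta$. On a torus, $|\cdot|$ is the distance to $0$, and $\|\cdot\|_2$ is the root mean square. We write $X=O_*(Y)$ if $|X|\le\Xi Y$ for a random variable $\Xi$ each of whose moments is bounded uniformly in $\delta$. By Markov's inequality, $\Xi\le\delta^{-1/6}$ outside an event whose probability is $O(\delta^\infty)$, that is, smaller than every power of $\delta$. So for $0\le Y\le\delta^{-C}$,
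\begin{equation}
\E[\Xi\delta^{1/2}Y]\le\delta^{1/3}\E Y+O(\delta^\infty),
\label{cut}
\end{equation}
and likewise for $\|\cdot\|_2$. We use the scales
\[
\ell=|\mu|+|b|+\delta^{3/2},\qquad \rho(v)=\ell+|v|,\qquad r(v)=\delta^{3/2}+\delta^{1/2}\rho(v).
\]
They satisfy $r\le2\rho\le C$ and $\delta^{1/2}(\delta+|v|+|c|+|G(0)|)\le Cr$. Keeping only the first harmonic in Parseval's identity, and using Taylor expansion with $\langle ZZ'\rangle=0$, gives respectively
\begin{equation}
a_{ii}\ge C^{-1}(b_i^2+|v_i|^2),\qquad a=\sigma^2vv^T+\alpha^2bb^T+O(\rho^3).
\label{a}
\end{equation}

We also use Echeverr\'\i a's theorem~\cite{ethier}. If a diffusion generator $\mathcal G$ with continuous coefficients has a well-posed martingale problem, and a probability measure $\Pi$ satisfies $\int\mathcal Gf\,d\Pi=0$ for all smooth compactly supported $f$, then $\Pi$ is stationary for the diffusion.

\subsection*{Removing the anticipation}

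We advance each phase through the noise that has been emitted but has not yet reached it. This is a stochastic version of the predictor used for control systems with input delay~\cite{artstein}.

Let $\Phi^i_{s,t}$ be the flow of $dy=\nu\,dt+Z_i(y)\,dW$. After $\nu t$ is subtracted, the coefficients have spatial derivatives bounded uniformly in $\nu$. The standard flow estimates~\cite{kunita}, which follow from the Burkholder and Gronwall inequalities and Sobolev embedding on the circle, then give
\begin{equation}
|\Phi^i_{s,t}(y)-y-\nu(t-s)|+|(\partial\Phi^i_{s,t})^{\pm1}-1|+|\partial^2\Phi^i_{s,t}|=O_*(\delta^{1/2}),\qquad
\Phi^i_{s,t}-\Phi^1_{s,t}=O_*(\delta^{1/2}|c|).
\label{flow}
\end{equation}
These bounds are uniform in $y$ and in $s\le t$ within a given interval of length $O(\delta)$.

Put $\hat F_i(t)=F_i(\theta(t))-\Omega=G_i((\theta_j(t)+\nu\delta_j)_j)$. Fix an earlier time $t_0$ and write $\theta_i(t)=\Phi^i_{t_0,t-\delta_i}(z_i(t))$. Equation~\eqref{slow} becomes
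\[
\dot z_i=\hat F_i/\partial\Phi^i_{t_0,t-\delta_i}(z_i).
\]
For smooth driving paths this is the chain rule, and it extends to $W$ by continuity. Define
\[
x_i(t)=\Phi^i_{t-\delta_i,t}(\theta_i(t))=\Phi^i_{t_0,t}(z_i(t)).
\]
The process $z_i$ is adapted and continuously differentiable. The It\^o-Wentzell formula therefore gives the ordinary It\^o equation
\begin{equation}
dx_i=(\nu+g_i)\,dt+Z_i(x_i)\,dW(t),\qquad g_i=J_i\hat F_i,\qquad J_i=\partial\Phi^i_{t-\delta_i,t}(\theta_i(t)).
\label{pred}
\end{equation}
Integrating the equation for $z_i$ also gives, for $0\le t-s\le\delta$,
\begin{equation}
\theta_i(s+\delta_i)=x_i(s)+\int_s^{s+\delta_i}(1+O_*(\delta^{1/2}))\hat F_i,\qquad
x_i(t)=\Phi^i_{s,t}(x_i(s))+\int_s^t(1+O_*(\delta^{1/2}))\hat F_i .
\label{var}
\end{equation}
We set $x=x_1$, $u_i=x_i-x_1$ and $U_i(t)=\theta_i(t+\delta_i)-\theta_1(t+\delta_1)$. The indices $\gamma_{ij}$ are determined by the law of $U$.

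\begin{lemma}\label{l1}
There is an adapted process $v=u+O_*(\delta^{3/2})$, jointly stationary with $x$, such that $U=v+O_*(r)$ and
\begin{equation}
dv=[\mu+\Gamma(v)+O_*(r)]\,dt+[S(x,v)+O_*(r)]\,dW,\qquad r=r(v).
\label{normal}
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. Until $v$ is defined, $r$ stands for $r(u(t))$. By Eq.~\eqref{flow} and the boundedness of $\hat F$, for $|s-t|\le\delta$ we have $\theta_j(s)+\nu\delta_j=x_j(t)+\nu(s-t)+O_*(\delta^{1/2})$. Rotation invariance then yields
\begin{equation}
\sup_{|s-t|\le\delta}|\hat F(s)|=O_*(\delta^{1/2}+|u(t)|+|\mu|).
\label{crude}
\end{equation}
So the integrals in Eq.~\eqref{var} over this window are $O_*(r)$, and $U=u+O_*(r)$. For $s\in[t-\delta,t]$, Eqs.~\eqref{flow} and \eqref{var} give $u_j(t)=\lambda_ju_j(s)+O_*(r)$ with $\lambda_j^{\pm1}=1+O_*(\delta^{1/2})$. Hence $u(s)=u(t)+O_*(r)$.

Put
\[
M_j=\int_{t-\delta_j}^tZ(x)\,dW,\qquad M_j'=\int_{t-\delta_j}^tZ'(x)\,dW .
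\]
We have $\theta_j(t)=x(t-\delta_j)+u_j(t)+O_*(r)$. Equation~\eqref{pred} for $x$ turns this into
\[
\theta_j(t)+\nu\delta_j=x(t)+u_j(t)-M_j+O_*(r).
\]
In $J_i$, replace the argument $\theta_i(t)$ by $x(t-\delta_i)$ using the bound on $\partial^2\Phi$. Then use the variational equation $d(\partial\Phi)=Z_i'(\Phi)\,\partial\Phi\,dW$, whose integrand is $Z'(x)+O_*(\delta^{1/2}+|c|)$. This gives
\[
J_i=1+M_i'+O_*\big(\delta+\delta^{1/2}(|u|+|c|)\big).
\]
Moreover $G_i(u-M)=G_i(u)+G_i(-M)-G_i(0)+O(|u||M|)$ and $(J_i-1)G_i(u)=O_*(r)$. Expanding $G_i(-M)$ to second order, we obtain
\begin{equation}
g_i=G_i(u)-\sum_jG_{i,j}(M_j+M_i'M_j)+\frac12\sum_{j,k}G_{i,jk}M_jM_k+O_*(r).
\label{g}
\end{equation}

We now remove the memory terms with correctors~\cite{kushner}. Write $\equiv$ for equality up to terms $O_*(\delta^{3/2})\,dt$, $O_*(\delta^{3/2})\,dW$ and $d\chi$, where $\chi=O_*(\delta^{3/2})$ is stationary and adapted. Two rules suffice.

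First, let $X(t)=\int_{t-\delta}^tH(t,s)\,dW(s)$ be stationary, where $H(t,s)=O_*(1)$ is measurable at time $s$. The process $\chi(t)=\int_{t-\delta}^t\int_t^{s+\delta}H(t',s)\,dt'\,dW(s)$ is $O_*(\delta^{3/2})$. The stochastic Fubini theorem gives
\[
X\,dt+d\chi=\Big(\int_t^{t+\delta}H(t',t)\,dt'\Big)dW .
\]
Thus $M_j\,dt\equiv\delta_jZ(x)\,dW$, and $X\,dt\equiv0$ whenever $H=O_*(\delta^{1/2})$.

Second, for smooth periodic $\phi$ and $0\le h\le\delta$,
\[
\Big(\int_{t-h}^t\phi(x(s))\,ds\Big)dt\equiv h\phi(x)\,dt\equiv h\langle\phi\rangle\,dt .
\]
The correctors are $\int_{t-h}^t(s-t+h)\phi(x(s))\,ds$ and $h\nu^{-1}\Psi(x)$, where $\Psi'=\phi-\langle\phi\rangle$. Here we use $\nu^{-1}=O(\delta)$.

By It\^o's product formula, each of $M_jM_k$ and $M_i'M_j$ is its covariation plus a term of the first kind with $H=O_*(\delta^{1/2})$. Therefore
\[
M_jM_k\,dt\equiv\alpha^2\min(\delta_j,\delta_k)\,dt,\qquad
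M_i'M_j\,dt\equiv\langle ZZ'\rangle\min(\delta_i,\delta_j)\,dt=0 .
\]
Rotation invariance gives $\sum_jG_{i,j}=0$, so $-\sum_j(G_{i,j}-G_{1,j})\delta_j=(Ad)_i$. From Eqs.~\eqref{pred} and \eqref{g},
\[
du_i\equiv[\mu_i+\Gamma_i(u)+O_*(r)]\,dt+[(1+c_i)Z(x+u_i)-Z(x)+(Ad)_iZ(x)]\,dW .
\]
The last bracket is $S_i(x,u)+O(\delta|u|)$. Let $v$ be $u$ plus the correctors, with the appropriate signs. Replacing $u$ by $v$ in the coefficients costs $O_*(\delta^{3/2})$, and $r(u)=O_*(r(v))$.
\end{proof}

\subsection*{Stationary estimates}

\begin{lemma}\label{l2}
For every smooth $f$ on the torus, with constants independent of $f$,
\begin{equation}
|\E\,\LL f(v)|\le\E\Big[O_*(r)\sum_{k=1}^4\rho^{k-1}|\nabla^kf(v)|\Big].
\label{weak}
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(x,v)$ be the periodic solution of $\partial_xQ=SS^T-a$ with zero mean in $x$. For $k\le2$, the $k$th $v$-derivatives of $Q$, $\partial_xQ$ and $\partial_x^2Q$ are $O(\rho^{2-k})$. Apply It\^o's formula to
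\[
f(v)-\frac1{2\nu}\sum_{i,j}Q_{ij}(x,v)\,\partial_i\partial_jf(v).
\]
The drift $\nu$ of $x$, acting on the second term, replaces $SS^T$ by $a$. The remainders in Eq.~\eqref{normal}, acting on the first term, contribute $O_*(r)(|\nabla f|+\rho|\nabla^2f|)$. The coefficients of $dv$ are $O_*(\rho)$, and those of $dx-\nu\,dt$ are $O_*(1)$. All other terms are therefore $O_*(\nu^{-1})\sum_{k=2}^4\rho^k|\nabla^kf|$, and $\nu^{-1}\rho\le Cr$. By stationarity the total drift has mean zero.
\end{proof}

\begin{lemma}\label{l3}
Let $R=\|\rho(v)\|_2$. Then $C^{-1}\Er\le R^2\le C(\Er+\delta^3)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{cut},
\begin{equation}
\|O_*(r)\|_2\le C(\delta^{3/2}+\delta^{1/3}R).
\label{rn}
\end{equation}
Since $U=v+O_*(r)$, the first inequality follows.

Put $\zeta=\Er^{1/2}+\delta^{3/2}+\delta^{1/3}R$ and $v_i^*=\arg\E e^{\ii U_i}$. We have $\E[1-\cos(U_i-v_i^*)]=1-\gamma_{1i}\le\Er$, so $\|v-v^*\|_2\le C\zeta$. Take $f=1-\cos(v_i-v_i^*)$, for which
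\[
\LL f=(\mu_i+\Gamma_i)\sin(v_i-v_i^*)+\tfrac12a_{ii}-\tfrac12a_{ii}f .
\]
Equation~\eqref{weak} and the Cauchy-Schwarz inequality give $\E a_{ii}\le C(\zeta R+\zeta^2)$. By Eq.~\eqref{a}, the same bound holds for $|b|^2+\E|v|^2$. Next take $f=\sin v_i$, for which $\LL f=\mu_i+O(|v|+|b|)$. This gives the same bound for $|\mu|^2$. Hence $R^2\le C(\zeta R+\zeta^2)$, so $R\le C\zeta$. The term $\delta^{1/3}R$ in $\zeta$ can be absorbed on the left.
\end{proof}

\begin{lemma}\label{l4}
If $0<q<\liminf(1+2\kappa/\sigma^2)$, then $\E\rho^q\le C\ell^q$.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence on which the bound holds. Since $\rho$ is bounded, we may assume $\ell\to0$. We may also assume that $G$ converges together with its derivatives.

\emph{Small phase differences.} Choose $\kappa'$ with $\sigma^2(q-1)/2<\kappa'<\liminf\kappa$, and a fixed inner product with $(y,Ay)\ge\kappa'\|y\|^2$ for small $\delta$. Let $f_0=(\ell^2+\|v\|^2)^{q/2}$ near $v=0$. From Eq.~\eqref{a} and $\mu+\Gamma=-Av+O(\ell+\rho^2)$,
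\[
\LL f_0\le q\big[\tfrac12\sigma^2(q-1)-\kappa'\big]\|v\|^q+C(\ell\rho^{q-1}+\rho^{q+1}).
\]
For any $\eta>0$ and $\Xi\ge0$, distinguishing whether $\Xi\ell\le\eta\rho$ shows that
\begin{equation}
\Xi\ell\rho^{q-1}\le\eta\rho^q+C_\eta(1+\Xi)^{q+1}\ell^q .
\label{young}
\end{equation}
Hence $\LL f_0\le-C^{-1}\rho^q+C\ell^q$ on a small fixed ball.

Let $f=\psi(f_0)$, where $\psi$ is fixed, smooth, concave and nondecreasing, and equals the identity near $0$. We choose $\psi$ so that $f$ becomes constant inside the ball, and extend $f$ by that constant. Concavity gives $\LL f\le\psi'(f_0)\LL f_0$, and $|\nabla^kf|\le C\rho^{q-k}$ for $k\le4$. Use Eqs.~\eqref{weak}, \eqref{cut} and \eqref{young}, with $r\le\ell+\delta^{1/2}\rho$. For a fixed $\vartheta>0$, every $\eta>0$ and small $\delta$, they give
\begin{equation}
\E[\rho^q;|v|\le\vartheta]\le C_\eta\ell^q+\eta\,\E\rho^q .
\label{local}
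\end{equation}

\emph{Large phase differences.} We claim that
\begin{equation}
\PP(|v|>\vartheta)\le C\big[\PP(\vartheta/2<|v|\le\vartheta)+\ell^q\big].
\label{global}
\end{equation}
This implies $\E\rho^q\le C\E[\rho^q;|v|\le\vartheta]+C\ell^q$, and Eq.~\eqref{local} with small $\eta$ then proves the lemma.

Suppose that Eq.~\eqref{global} fails. Along a subsequence, $\PP(|v|>\vartheta/2)\ge\ell^q\ge\delta^{3q/2}$, and the law of $v$ conditioned on $|v|>\vartheta/2$ converges to a law $\Pi$ supported in $\{|v|\ge\vartheta\}$. For fixed smooth $f$ vanishing on $\{|v|\le\vartheta/2\}$, Eqs.~\eqref{weak} and \eqref{cut} give $\E\LL f=o(\PP(|v|>\vartheta/2))$. So $\int\LL_\infty f\,d\Pi=0$, where $\LL_\infty$ is the limit of $\LL$. By the location of the support, this holds for all smooth $f$. Thus $\Pi$ is stationary for $\LL_\infty$.

The operator $\LL_\infty$ generates the differences $y_i-y_1$ of the diffusion
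\[
dy_i=G_i(y)\,dt+\sum_{k\ge1}\sqrt2\,|\hat Z_k|\,(\cos ky_i\,dB_k+\sin ky_i\,dB_k'),
\]
where $\hat Z_k$ are the Fourier coefficients of $Z$ and $B_k,B_k'$ are independent Wiener processes. Given any initial differences, choose $y_1$ so that no $y_i$ equals $\pi$ modulo $2\pi$. Add the drift $-m$ to $B_1'$ on $[0,T/m]$. As $m\to\infty$, $y(T/m)$ converges in probability to the solution at time $T$ of $\dot y_i=-\sqrt2|\hat Z_1|\sin y_i$. For large $T$ all components of this solution are close to $0$.

By Girsanov's theorem, from every initial point the unmodified diffusion lies in $\{|v|<\vartheta\}$ with positive probability at some rational time. A stationary law must therefore give this set positive mass, a contradiction.
\end{proof}

\subsection*{Proofs of Theorems \ref{t1} and \ref{t2}}

Let $c=0$, so that $b=Ad=O(\delta)$. In cases (a) and (b) of Theorem~\ref{t1}, $\mu=O(\delta)$ and $v/\delta$ is tight, by Lemma~\ref{l3} and Lemma~\ref{l4} respectively. Pass to a subsequence on which $A$ converges, $d/\delta\to\hat d$, $\mu/\delta\to\hat\mu$, and $v/\delta$ converges in law to $V$. We keep the letter $A$ for the limit, which is invertible. By Lemma~\ref{l1}, $U/\delta$ also converges in law to $V$.

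Take $f(v)=\phi(v/\delta)$ with $\phi$ smooth and compactly supported. The right side of Eq.~\eqref{weak} is $O(\delta^{1/2})$. By Eq.~\eqref{a} and Echeverr\'\i a's theorem, the law of $V$ is stationary for
\[
dV=(\hat\mu-AV)\,dt+\sigma V\,dB+\alpha A\hat d\,dB',
\]
where $B$ and $B'$ are independent scalar Wiener processes. With $Y_t=\exp[\sigma(B_T-B_t)-\sigma^2(T-t)/2]$, the solution is
\begin{equation}
V_T=Y_0e^{-AT}V_0+\int_0^TY_te^{-A(T-t)}\big(\hat\mu\,dt+\alpha A\hat d\,dB'_t\big).
\label{sol}
\end{equation}
Put $\varphi(t)=n_{ij}\cdot e^{-At}\hat d$. Given $V_0$ and $B$, the variable $n_{ij}\cdot V_T$ is Gaussian with variance $\alpha^2\int_0^TY_t^2\varphi'(T-t)^2dt$. Since $\E Y_t^2=e^{\sigma^2(T-t)}$, letting $T\to\infty$ yields
\begin{equation}
\operatorname{Var}(n_{ij}\cdot V)\ge\alpha^2\int_0^\infty e^{\sigma^2t}\varphi'(t)^2dt,
\label{varV}
\end{equation}
where either side may be infinite.

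If the integral is finite, then $\varphi'$ is integrable and $\varphi$ has a finite limit. Because $A$ is invertible, $\varphi$ is an exponential polynomial with no zero exponent, so this limit is $0$. The Cauchy-Schwarz inequality gives
\[
(n_{ij}\cdot\hat d)^2=\Big(\int_0^\infty\varphi'\,dt\Big)^2\le\sigma^{-2}\int_0^\infty e^{\sigma^2t}\varphi'^2\,dt .
\]
In all cases, therefore, $\operatorname{Var}(n_{ij}\cdot V)\ge\alpha^2\sigma^2(n_{ij}\cdot\hat d)^2$.

For an independent copy $\tilde U$ of $U$, we have $1-\gamma_{ij}^2=\frac12\E|e^{\ii n_{ij}\cdot U}-e^{\ii n_{ij}\cdot\tilde U}|^2$. Fatou's lemma gives $\liminf\delta^{-2}(1-\gamma_{ij}^2)\ge\operatorname{Var}(n_{ij}\cdot V)$, which proves Eq.~\eqref{pair}. A subsequence violating Eq.~\eqref{total} would fall under case (a). Summing Eq.~\eqref{pair} and using $\sum_{i<j}(\delta_i-\delta_j)^2\ge\delta^2$ excludes it. This proves Theorem~\ref{t1}.

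Under the hypotheses of Theorem~\ref{t2}, Lemma~\ref{l4} applies with some $q>2$. So $|v/\delta|^2$ is uniformly integrable, and $\|U-v\|_2=o(\delta)$ by Eq.~\eqref{rn}. Hence $\delta^{-2}(1-\gamma_{ij}^2)\to\operatorname{Var}(n_{ij}\cdot V)$ along the subsequence. Now $\hat\mu=0$, and the first term of Eq.~\eqref{sol} tends to zero in mean square because $\kappa>\sigma^2/2$ in the limit. Thus Eq.~\eqref{varV} is an equality. Its right side is continuous in $(A,\hat d)$ in this range, which proves Eq.~\eqref{exact}. \qed

\subsection*{Proof of Theorem \ref{t3}}

Here $|b|=|K|\delta$, so $\ell\asymp\delta$ and $r\le C\delta^{1/2}\rho$. Put $m=\mu+\Gamma$. We have
\[
a=(1+b)\big\langle[Z(x+v)-Z(x)]^2\big\rangle+\alpha^2b^2\asymp\rho^2,\qquad
\frac{2m}{a}=-\frac{2Kv}{(1+b)\sigma^2v^2+\alpha^2b^2}+O\Big(1+\frac{\delta}{\rho^2}\Big)
\]
on $[-\pi,\pi]$. Let $\Psi(v)=\int_0^v2m/a$. Since $b\ln\delta\to0$, we get $e^{\Psi}\asymp(\rho/\delta)^{1-p}$ on this interval, and $\Psi(v+2\pi)-\Psi(v)=O(1)$. The stationary density $w$ of $\LL$ is proportional to $a^{-1}e^{\Psi}\int_v^{v+2\pi}e^{-\Psi}$. The last integral varies only by a bounded factor for $v\in[-\pi,\pi]$. As $p$ is bounded away from $0$, normalization gives
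\begin{equation}
w\asymp\delta^p\rho^{-1-p}.
\label{dens}
\end{equation}
Write $\Pi(h)=\int hw$. The variance of $e^{\ii v}$ under $\Pi$ is $\frac12\iint|e^{\ii v}-e^{\ii v'}|^2w(v)w(v')$. It is at most $C\Pi(\rho^2)$. Restricting to $|v'|\le\delta$ and $|v|\ge2\delta$ gives a matching lower bound. Also $\Pi(\rho^2)\asymp\delta^p\int_\delta^1y^{1-p}dy$.

It remains to compare $\E$ with $\Pi$. We use the Poisson equation, as in the generator form of Stein's method~\cite{barbour}. Let $k\in\{1,2,p\}$ and $|h|+\rho|h'|+\rho^2|h''|\le C\rho^k$. Let $f$ be a periodic solution of $\LL f=h-\Pi(h)$. With the constant current $j=mw-(aw)'/2$,
\[
I=\tfrac12awf'+jf\qquad\text{satisfies}\qquad I'=w\,(h-\Pi(h)).
\]
So the range of $I$ has length at most $2\Pi(|h|)$. At the maximum and the minimum of $f$ we have $I=jf$, so $jf$ takes all its values in that range. Hence $|awf'|\le4\Pi(|h|)$, and Eq.~\eqref{dens} gives $\rho|f'|\le C\Pi(\rho^k)(\rho/\delta)^p$.

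Now use $f''=2(h-\Pi(h)-mf')/a$ and its first two derivatives. Since $|m|+|a'|\le C\rho$ and $|m'|+|m''|+|a''|\le C$,
\[
\sum_{n=1}^4\rho^n|f^{(n)}|\le C\big[\rho^k+\Pi(\rho^k)(\rho/\delta)^p\big].
\]
Equations~\eqref{weak} and \eqref{cut} then give
\begin{equation}
|\E h-\Pi(h)|\le C\delta^{1/3}\big[\E\rho^k+\Pi(\rho^k)\,\E(\rho/\delta)^p\big].
\label{stein}
\end{equation}
Take first $k=p$ and $h=a^{p/2}\asymp\rho^p$. Since $\Pi((\rho/\delta)^p)\asymp\ln(1/\delta)$, the right side is $o(\E\rho^p)$. It follows that $\E(\rho/\delta)^p=O(\ln(1/\delta))$. Next, $h=a^{k/2}$ gives $\E\rho^k\le C\Pi(\rho^k)$. So the right side of Eq.~\eqref{stein} is $o(\Pi(\rho^k))$ for every admissible $h$.

Apply this to $h=\sin v$ with $k=1$, and to $h=1-\cos v$ with $k=2$. The variance of $e^{\ii v}$ equals $2\E(1-\cos v)-[\E(1-\cos v)]^2-[\E\sin v]^2$, and $\Pi(\rho)^2\le\Pi(\rho^2)$. The variances under $\E$ and $\Pi$ therefore differ by $o(\Pi(\rho^2))$. Finally, $\|U-v\|_2^2=o(\Pi(\rho^2))$ by Eq.~\eqref{rn}. \qed

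\subsection*{Proof of Theorem \ref{t4}}

The upper bound follows from Lemma~\ref{l3} and Lemma~\ref{l4} with $q=2$. Lemma~\ref{l3} also gives $|\mu|^2+|b|^2\le C(\Er+\delta^3)$. It thus remains to exclude a sequence with $\Er=o(\delta^3)$.

On such a sequence, Lemmas~\ref{l1} and \ref{l3} show that $|\mu|$, $|b|$ and $\|u\|_2$ are $O(\delta^{3/2})$. Since $|d|\ge\delta/2$ and the coupling is nondegenerate,
\[
|c|\ge|Ad|-|b|\ge C^{-1}\delta .
\]
We show that this amplitude mismatch is visible at short times. Fix $\eta\in(0,1)$, and let $\Delta$ denote the increment over the time $h=\eta\delta$. The constants below do not depend on $\eta$.

By Eqs.~\eqref{crude} and \eqref{cut}, the supremum in Eq.~\eqref{crude}, even when multiplied by $O_*(1)$, has root mean square $O(\delta^{1/2})$. By Eq.~\eqref{pred},
\[
du_i=(g_i-g_1)\,dt+[c_iZ(x)+O(|u|)]\,dW .
\]
It\^o's formula for $\nu^{-1}\Psi(x)$, with $\Psi'=Z^2-\alpha^2$, shows that $\E Z(x)^2\to\alpha^2$. The It\^o isometry therefore gives
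\[
\|\Delta u\|_2\ge C^{-1}\delta h^{1/2}-Ch\delta^{1/2}.
\]
By Eq.~\eqref{var}, $\theta_i(t+\delta_i)-x_i(t)$ equals $\int_t^{t+\delta_i}\hat F_i$ up to an error of root mean square $O(\delta^2)$. The increment of this integral involves two intervals of length $h$. So $\|\Delta(U-u)\|_2\le Ch\delta^{1/2}+C\delta^2$, and
\[
\|\Delta U\|_2\ge\big(C^{-1}\eta^{1/2}-C\eta-o(1)\big)\delta^{3/2}.
\]
The bracket is bounded away from zero if $\eta$ is small.

On the other hand, $\Delta U=O_*(\delta^{1/2})$. Its length therefore agrees with the torus distance between $U(t+h)$ and $U(t)$ outside an event of probability $O(\delta^\infty)$. With $v^*$ as in Lemma~\ref{l3}, stationarity gives
\[
\|\Delta U\|_2\le2\|U-v^*\|_2+O(\delta^\infty)\le C\Er^{1/2}+O(\delta^\infty)=o(\delta^{3/2}).
\]
This contradiction completes the proof. \qed

\end{document}
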